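# Finite Termination Does Not Imply R-Order Greater Than One for the Dennis–Li Hybrid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Dennis and Li applies Schubert's update to some columns of a sparse Jacobian and secant differences to the others. This paper studies it on bordered systems, with one structurally orthogonal group of columns updated along with the border. The algorithm then solves every nonsingular linear system in a bounded number of steps, provided its matrices stay nonsingular. Nevertheless, for each $\beta>1/2$ there is an explicit quadratic system in six unknowns on which suitable starting data give error ratios asymptotic to $k^{-\beta}$. When the border has two full columns, the pattern and the partition decide between two extremes. Either the local convergence is always multistep q-quadratic, or every positive square-summable sequence occurs, up to bounded factors, as the error ratios on some $C^\infty$ system. For arbitrary patterns, if the algorithm terminates in a bounded number of steps on the linearized system, then omitting updates at random gives local r-order greater than one almost surely.

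## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a sparse Jacobian, and let the system

$$F(x)=0\tag{1.1}$$

be solved by an iteration

$$x^{k+1}=x^k+s^k,\qquad B^ks^k=-F(x^k),\tag{1.2}$$

in which $B^k$ is a sparse approximation to $F'(x^k)$. We assume throughout that

$$F(x^*)=0,\quad A=F'(x^*)\text{ is nonsingular},\quad F'\text{ is Lipschitz near }x^*.\tag{1.3}$$

We ask what the behavior of the hybrid algorithm of Dennis and Li [7] on linear systems implies about its order on nonlinear ones. Two definitions are needed to state the algorithm.

*Definition 1.1.* A *pattern* is a family of index sets $P_1,\dots,P_n$. We write $Z$ for the space of matrices whose $i$th row vanishes outside $P_i$, and require $F'(x)\in Z$ and $B^0\in Z$. A set of columns is *structurally orthogonal* if it meets each $P_i$ at most once.

*Definition 1.2.* Let $c_1,\dots,c_p$ be a partition of the columns. A *cell* consists of a row $i$ and a nonempty set $S=P_i\cap c_l$. The entries of $B$ in the cell form a vector $B_{iS}$, and $[s]_S$ is the restriction of $s$ to $S$.

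For a step $s=\bar x-x$, put

$$d_l=\sum_{j\in c_l}s_je_j,\qquad g_l=d_1+\dots+d_l,\qquad y_l=F(\bar x-g_{l-1})-F(\bar x-g_l),$$

with $g_0=0$. Update each cell by

$$\bar B_{iS}=B_{iS}+\big([s]_S^T[s]_S\big)^+\big(e_i^Ty_l-B_{iS}^T[s]_S\big)[s]_S,\tag{1.4}$$

where $t^+=1/t$ for $t\ne0$ and $0^+=0$. This costs $p$ evaluations of $F$ per iteration.

For $p=1$, (1.4) is Schubert's [14] sparse form of Broyden's [2] update, whose q-superlinear convergence was proved by Marwil [13]. If all the groups are structurally orthogonal, it is the secant/finite difference (SFD) update of Li [9]. That update needs one evaluation fewer than the method of Curtis, Powell, and Reid [6], and its groups can be found by the coloring algorithms of Coleman and Moré [5]. In the *hybrid algorithm* [7], only $c_2,\dots,c_p$ need be structurally orthogonal. Dennis and Li proved that it is locally q-superlinearly convergent. A *run* is a sequence $\{(x^k,B^k)\}$ generated by (1.2) and (1.4).

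*Definition 1.3.* A convergent run has *r-order greater than one* if $\|x^k-x^*\|\le\exp(-t^k)$ for some $t>1$ and all large $k$. Otherwise it has *r-order one*. It is *multistep q-quadratic* if $\|x^{k+N}-x^*\|\le C\|x^k-x^*\|^2$ for some $N,C$ and all $k$. This implies r-order greater than one.

The usual way to obtain such rates is to prove termination on linear problems and then compare the nonlinear iteration with the linear one. Cohen [4] did this for restarted conjugate gradient methods. Gay [8] proved that Broyden's method, with unit steps and nonsingular matrices, solves a nonsingular linear system of order $n$ within $2n$ steps, and he deduced $2n$-step q-quadratic convergence. Mannel [12] shortened the count when some equations are affine and $B^0$ is exact in their rows.

Two other results are related to ours. Lin, Ye, and Zhang [10] gave explicit bounds of the form $(C/\sqrt k)^k$ for Broyden's method. Liu, Li, and Wen [11] showed that the BFGS method with exact line searches, which terminates on quadratics, can have q-order one on a $C^\infty$ function. Their result concerns consecutive errors along a subsequence, and it does not exclude r-order greater than one.

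We show that the passage from termination to r-order fails for the hybrid algorithm, on systems of the following kind.

*Definition 1.4.* A pattern and a partition are *bordered* if the matrices of $Z$ have the form

$$\begin{pmatrix}\Lambda&0\\G&H\end{pmatrix},\qquad \Lambda\text{ diagonal of order }m,\tag{1.5}$$

and $c_1=\{1,\dots,m\}\cup c_0$, where $c_0$ is a structurally orthogonal, possibly empty, set of the remaining columns. We call $G$ the *border*, and order the equations so that the diagonal belongs to the pattern. The *irreducible blocks* are the strong components of the directed graph of the pattern of $H$.

The motivating example of [7] has the form (1.5). Suppose, for instance, that $G$ is full and $H$ is tridiagonal of order at least six. The SFD algorithm needs $m+3$ evaluations, and the hybrid algorithm with $c_0$ empty needs four. For a budget of three, the rule proposed in [7] is to keep the two largest groups and merge the rest. This makes $c_0$ the third group of $H$. A smaller example is

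$$\begin{pmatrix}
\times&0&0&0&0&0\\
0&\times&0&0&0&0\\
\times&0&\times&0&\times&0\\
\times&0&0&\times&0&\times\\
0&\times&0&\times&\times&0\\
0&\times&\times&0&0&\times
\end{pmatrix},\qquad m=2,\quad c_0=\{3,4\},\quad c_2=\{5,6\}.\tag{1.6}$$

In both examples, merging $c_0$ with the border saves one evaluation and preserves termination on linear systems. We shall see that it lowers the worst-case r-order to one.

Section 2 proves termination for bordered systems and shows that the error ratios of local runs are always square summable. Section 3 constructs slow runs, on smooth systems and on quadratic ones. These runs start from special data, and we make no claim about typical starting data. Section 4 gives conditions for r-order greater than one, including an exact criterion when two columns of $G$ are full. It also shows that randomly omitting updates restores the implication.

We work in exact arithmetic and take $x^*=0$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\Pi(v)=(v^Tv)^+vv^T$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between positive constants. A $C^\infty$ function is *flat* if it vanishes at $0$ with all its derivatives. An error ratio $0/0$ is read as $0$.

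## 2. The Hybrid Algorithm and Its Termination

Let $E^k=B^k-A$. From (1.2) and (1.3),

$$B^kx^{k+1}=E^kx^k+O(\|x^k\|^2),\qquad Ax^{k+1}=-E^ks^k+O(\|x^k\|^2).\tag{2.1}$$

We have $y_l=J_ld_l$, where $J_l$ is the mean of $F'$ on the segment from $\bar x-g_l$ to $\bar x-g_{l-1}$. Let $u^k$ and $\Delta^k$ be the entries of $E^k$ and of $J_l-A$ in a given cell. Then (1.4) becomes

$$u^{k+1}=\big(I-\Pi([s^k]_S)\big)u^k+\Pi([s^k]_S)\Delta^k,\qquad \Delta^k=O(\|x^k\|+\|x^{k+1}\|).\tag{2.2}$$

In a linear equation the $O$-terms vanish.

The first lemma is the standard argument of Broyden, Dennis, and Moré [3], also used in [7]. For later use, it allows the updates of any cells to be omitted at any iterations.

**LEMMA 2.1.** *For every small $\delta>0$ there are $\epsilon,C>0$ with the following property. If $\|x^0\|<\epsilon$ and $\|E^0\|_F<\delta$, then, whichever updates are omitted, the iteration is well defined, $\|E^k\|_F\le2\delta$, $\|x^{k+1}\|\le\frac12\|x^k\|$, and*

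$$\sum_k\ \sum_{\text{updated cells}}\|\Pi([s^k]_S)u^k\|^2\le C,\tag{2.3}$$

$$\frac{\|x^{k+1}\|^2}{\|x^k\|^2}\le C\Big(\|x^k\|^2+\sum_{\text{all cells}}\|\Pi([s^k]_S)u^k\|^2\Big).\tag{2.4}$$

*If no update is omitted, the error ratios $\|x^{k+1}\|/\|x^k\|$ are therefore square summable.*

*Proof.* Take $\delta$ so small that $A+E$ is nonsingular and $\|(A+E)^{-1}E\|\le1/4$ whenever $\|E\|_F\le2\delta$. While $\|E^k\|_F\le2\delta$ and $x^k$ is small, (2.1) gives $\|x^{k+1}\|\le\frac12\|x^k\|$. The two terms of (2.2) are orthogonal, so

$$\|E^{k+1}\|_F^2\le\|E^k\|_F^2-\sum_{\text{updated cells}}\|\Pi([s^k]_S)u^k\|^2+O(\|x^k\|^2).$$

Summing completes the induction for small $\epsilon$ and proves (2.3). Since $|u^T[s]_S|\le\|\Pi([s]_S)u\|\,\|s\|$, the second equation of (2.1) gives (2.4). □

By the inequality of the arithmetic and geometric means, square summability yields

$$\|x^k\|\le(C/\sqrt k)^k\|x^0\|.\tag{2.5}$$

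**THEOREM 2.2.** *Let the pattern and partition be bordered, and let $F(x)=Ax$ with $A$ nonsingular. Every run whose matrices are nonsingular has $x^{n-m+3}=0$. If $s^2_j\ne0$ for all $j>m$, then $x^4=0$.*

*Proof.* The first $m$ equations are solved separately by the scalar secant method. Hence the first $m$ components of $x^k$ and $s^k$ vanish for $k\ge2$.

Each cell contains at most one column $j>m$. By (2.2), a step $k\ge2$ therefore annihilates column $j$ of $E^k$ if $s^k_j\ne0$, and changes nothing else. If $x^{k+1}\neq0$, then $E^ks^k\ne0$, so the step annihilates a nonzero column. This can happen at most $n-m$ times, which proves the first assertion. Under the additional hypothesis, $E^3s^3=0$. □

## 3. A Construction of Slow Runs

The proof of Theorem 2.2 uses the fact that the first $m$ unknowns stop moving. On a nonlinear system they continue to move, by very small amounts. If an unknown in $c_0$ takes a comparably small step, then (1.4) transfers part of the error in the border to its column. We make two such unknowns do this alternately.

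Let $f_0,f_1$ be the unit vectors of $\mathbb R^2$. Subscripts that distinguish the two unknowns are read modulo 2. Given positive numbers $b_k$ and much smaller positive numbers $\theta_k$, we prescribe the values of the pair by

$$v^k=b_kf_k+(b_{k+1}-\theta_k)f_{k+1}.\tag{3.1}$$

Then

$$v^{k+1}-v^k=-h_kf_k+\theta_kf_{k+1},\qquad h_k=b_k-b_{k+2}+\theta_{k+1}.\tag{3.2}$$

We shall use Tychonoff's theorem [15] in the following form: a continuous self-map of a countable product of nonempty compact convex subsets of Euclidean spaces has a fixed point.

The next lemma fits a smooth function to prescribed iterates. This is a familiar device, used for example in [11]. Let $\Theta_0=1/10$ and $\Theta_{i+1}=\exp(-1/\Theta_i)$, so that $\Theta_{i+1}\le\Theta_i^3$. Call $\{\zeta_k\}$ *subordinate* to a subsequence $\{\theta_k\}$ of $\{\Theta_i\}$ if $\theta_k^2\le|\zeta_k|\le\theta_k$.

**LEMMA 3.1.** *Let countably many real sequences be subordinate to disjoint subsequences of $\{\Theta_i\}$. There is a flat function $\psi$ such that each of them is generated by the secant method for $t+\psi(t)=0$, with slopes $1+O(\theta_k)$.*

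*Proof.* For any one of the sequences, $|\zeta_{k+1}/\zeta_k|\le\theta_k$. Hence

$$\omega_k=\prod_{j>k}\frac{1-\zeta_{j+1}/\zeta_{j-1}}{1-\zeta_{j+1}/\zeta_j}=1+O(\theta_{k+1}),\qquad
\frac{\omega_k\zeta_k}{\zeta_k-\zeta_{k+1}}=\frac{\omega_{k-1}\zeta_{k-1}}{\zeta_{k-1}-\zeta_{k+1}}.$$

Thus the line through $(\zeta_{k-1},\omega_{k-1}\zeta_{k-1})$ and $(\zeta_k,\omega_k\zeta_k)$ meets the axis at $\zeta_{k+1}$ and has slope $1+O(\theta_k)$. The initial slope is taken to be $\omega_0\zeta_0/(\zeta_0-\zeta_1)$.

Choose $\chi\in C^\infty$ supported in $(1/2,2)$ with $\chi(1)=1$. Let $\psi$ be the sum of the functions $(\omega_k-1)\zeta_k\chi(t/\zeta_k)$ over all $k$ and all the sequences. Their supports lie in the disjoint sets $\theta_k^2/2<|t|<2\theta_k$, and their $r$th derivatives are bounded by $C_r\theta_k^{-2r}\exp(-1/\theta_k)$. So $\psi$ is $C^\infty$ and flat, and $\zeta_k+\psi(\zeta_k)=\omega_k\zeta_k$. □

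**THEOREM 3.2.** *Let the pattern and partition be bordered, with $m\ge2$ and the first two columns of $G$ full. Suppose that $c_0$ contains two columns of the same irreducible block. Then, for almost every $A\in Z$ and every positive sequence with $\sum q_k^2<\infty$, there is a map*

$$F(x)=Ax+\psi_1(x_1)e_1+\psi_2(x_2)e_2,\qquad \psi_1,\psi_2\text{ flat},$$

*such that every neighborhood of $(0,A)$ contains starting data whose run satisfies*

$$\|x^k\|\asymp q_0q_1\cdots q_{k-1}.$$

*Proof.* We number the run from $k=1$, which amounts to shifting the given sequence.

*Reduction to two unknowns.* Let $j_0,j_1$ be the two columns. Assume that $A$ is nonsingular and that the entries of $H^{-1}$ in positions $(j_0,j_1)$ and $(j_1,j_0)$ are nonzero. These entries are rational functions of $H$. They are positive when $H$ is the identity minus a small positive multiple of the adjacency matrix of its graph. So the assumption holds for almost every $A$.

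Let $L$ consist of rows $j_0,j_1$ of $H^{-1}$. For $a=0,1$, let $K_a$ be the set of rows whose pattern contains $j_a$. These two sets are disjoint. Column $j_a$ of $H$ and the unit vector with index $j_a$ are supported in $K_a$. The matrix $L$ maps the first to $f_a$, and the second to a vector independent of $f_a$. Hence there is an $(n-m)\times2$ matrix $T_a$, supported in the rows $K_a$, with $LT_a=I$.

Start $x_3,\dots,x_m$ at zero, with exact rows of $B$, so that they remain zero. Let $z=(x_1,x_2)$ and $v=(x_{j_0},x_{j_1})$, and let $x_H$ denote the last $n-m$ unknowns. Put

$$\sigma_k=z^{k+1}-z^k,\qquad r_a^k=(\sigma_k,\ v_a^{k+1}-v_a^k)\in\mathbb R^3.$$

In the last $n-m$ rows, let $E^k$ be the sum over $a$ of the matrices $T_aX_a^k$ placed in columns $1,2,j_a$, where $X_a^k$ is $2\times3$. These equations are linear, so (2.2) preserves this form, with

$$X_a^{k+1}=X_a^k\big(I-\Pi(r_a^k)\big).\tag{3.3}$$

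The same rows of (1.2) read

$$Hx_H^{k+1}=-G_0z^{k+1}-T_0X_0^kr_0^k-T_1X_1^kr_1^k,\tag{3.4}$$

where $G_0$ consists of the first two columns of $G$. If we use (3.4) to define $x_H^{k+1}$, the only condition left in these rows is

$$v^{k+1}=-LG_0z^{k+1}-X_0^kr_0^k-X_1^kr_1^k.\tag{3.5}$$

*Solution of (3.3) and (3.5).* Let $\eta$ be a small constant depending only on $A$, and let $0<\delta\le1/4$. Decrease finitely many $q_k$ so that $\sum q_k^2\le\eta^2\delta^2$. This changes only the constants in the conclusion. Put $b_0=\delta$ and $b_{k+1}=q_kb_k$. Choose a subsequence $\{\theta_k\}$ of $\{\Theta_i\}$ with $\theta_k\le b_{k+2}$, and define $v^k$ by (3.1). Let

$$Q=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\Omega=\prod_{k\ge1}\Big\{\tau_k\in\mathbb R^2:\ \Big\|\tau_k+\frac{q_k}{\delta}Qf_{k+1}\Big\|\le\frac{q_k}{2\delta}\Big\}.$$

For $\tau\in\Omega$ and $k\ge0$, set $\sigma_k=\theta_k\tau_{k+1}$ and $z^k=-\sum_{j\ge k}\sigma_j$. Define $X_a^k=[U_a^k,\xi_a^k]$, with $U_a^k$ of order two, by (3.3) and $X_a^0=[\delta Q^{-1},0]$. The constants in the following $O$-terms depend only on $A$.

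Fix $a$, and write $r_a^k$ as a multiple of $(\alpha_k,1)$. By (3.2), $\alpha_k$ is either $\tau_{k+1}$ or $-\theta_k\tau_{k+1}/h_k$. Thus $\|\alpha_k\|\le2q_{k+1}/\delta$. With $\alpha_{-1}=0$, (3.3) gives

$$\xi_a^k=-U_a^k\alpha_{k-1},\qquad
U_a^{k+1}=U_a^k\Big(I-\frac{(\alpha_k-\alpha_{k-1})\alpha_k^T}{1+\|\alpha_k\|^2}\Big).$$

Since $\sum\|\alpha_k-\alpha_{k-1}\|\,\|\alpha_k\|\le8\eta^2$, we have $(U_a^k)^{-1}=\delta^{-1}(Q+O(\eta))$.

For $k\ge1$ we have $\xi_k^k=-U_k^k\tau_k$. So (3.5) is equivalent to

$$\tau_k=-h_k^{-1}(U_k^k)^{-1}\Big(v^{k+1}+LG_0z^{k+1}+(U_0^k+U_1^k)\sigma_k+\theta_k\xi_{k+1}^k\Big).\tag{3.6}$$

The last factor is $b_{k+1}f_{k+1}+O(b_{k+2})$, and $h_k=b_k(1+O(\eta))$. Hence the right side is

$$-(q_k/\delta)\big(Qf_{k+1}+O(\eta)\big).$$

For small $\eta$, the right sides of (3.6) therefore define a self-map of $\Omega$. It is continuous, because the series for $z^k$ converges uniformly. A fixed point solves (3.5) for all $k\ge1$.

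*Construction of $F$.* Each component of $\tau_{k+1}$ has modulus between $q_{k+1}/(2\delta)$ and $3\eta/2$. Also $\theta_k\le q_{k+1}/4$ and $\theta_{k+1}\le\theta_k^3$. It follows that both components of $\{z^k\}$ are subordinate to $\{\theta_k\}$.

Carry out the construction for a sequence of values $\delta\to0$, using disjoint subsequences of $\{\Theta_i\}$. For $i=1,2$, apply Lemma 3.1 to the $i$th components and multiply the resulting function by $\Lambda_{ii}$. This gives $\psi_i$, and the first two equations then generate the required $z^k$.

Take the unspecified components of $x^1$ to be zero. We have $x^1=O(\delta)$ and $E^k=O(\delta)$. So for small $\delta$ every $B^k$ is nonsingular, and we have constructed a run. Finally, $X_{k+1}^kr_{k+1}^k=O(\theta_k)$, and then (3.5) gives $X_k^kr_k^k=O(b_{k+1})$. By (3.1) and (3.4), $b_{k+1}\le\|x^{k+1}\|\le Cb_{k+1}$. □

For these patterns, square summability is thus the only restriction on the error ratios, up to bounded factors. The next theorem shows that nearly as slow convergence occurs without flat functions. It also shows that the exponent $1/2$ in (2.5) cannot be increased for quadratic systems with the pattern (1.6).

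Write $(x_3,x_4,x_5,x_6)=(v_0,v_1,w_0,w_1)$, and consider

$$\begin{aligned}
&x_1+x_1^2=0,&&x_2+x_2^2/\gamma=0,\\
&v_a-w_a+x_1v_a=0,\qquad&&w_a+x_2v_{a+1}=0\qquad(a=0,1).
\end{aligned}\tag{3.7}$$

This system has the pattern (1.6) and a nonsingular root at $0$.

**THEOREM 3.3.** *Let $\beta>1/2$ and $\gamma=\big((2\beta-1)/(4\beta-1)\big)^{1/2}$. With the partition in (1.6), the hybrid algorithm has a run on (3.7) such that*

$$x^k\to0,\qquad B^k\to F'(0),\qquad \lim_{k\to\infty}k^\beta\,\frac{\|x^{k+1}\|}{\|x^k\|}=1.$$

*Proof.* For the equation $t+t^2=0$, a secant step multiplies the last two values of $t/(1+t)$. So, with $\phi=(1+\sqrt5)/2$, the numbers $\zeta_k=1/(\exp(\phi^k)-1)$ form a secant sequence. We give $(x_1,x_2)$ the values $(\zeta_k,\gamma\zeta_k)$ and put $\sigma_k=\zeta_{k+1}-\zeta_k<0$. The last two columns of $F'$ are constant. We take them exact in $B$, and they remain exact.

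*The unknown sequences.* Let $\lambda=4\beta-1$, and let $K$ be large. For $k\ge K$, write

$$\begin{aligned}
q_k&=k^{-\beta}e^{\hat q_k},&t_k&=(\lambda/k)^{1/2}e^{\hat t_k},\\
\mu_k&=\lambda^{-1/2}k^{1/2-2\beta}e^{\hat\mu_k},\qquad&\nu_k&=\gamma^{-1}\lambda^{-1/2}k^{1/2-\beta}e^{\hat\nu_k}.
\end{aligned}$$

Let $\Omega$ be the set on which all four hatted quantities have modulus at most $k^{-1/2}$. For a point of $\Omega$, put

$$b_K=2^{-K},\qquad b_{k+1}=q_kb_k,\qquad\theta_k=-\sigma_k/t_{k+1},$$

and define $v^k$ by (3.1). All $O$-terms below are uniform in $K$ and on $\Omega$. Since $\exp(-Ck\ln k)\le b_k\le2^{-k}$, we have

$$\zeta_k+\theta_k=O(2^{-k}b_{k+2}).\tag{3.8}$$

*The equations of a run.* Two cells contain the unknown $v_k$: one in the columns of $(x_1,v_k)$ and one in those of $(x_2,v_k)$. In these cells $\Delta^k$ does not involve $w_0,w_1$, and it is $O(2^{-k})$. Step $k-1$ has the directions $(-t_k,1)$ and $(-\gamma t_k,1)$ there.

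At iteration $k$, give the errors in these two cells the first components $\mu_k$ and $\nu_k$. Determine their second components from the secant equations of step $k-1$. The errors are then

$$\mu_k(1,t_k)+O(2^{-k}),\qquad\nu_k(1,\gamma t_k)+O(2^{-k}).$$

Now apply (2.2) twice. By (3.2) and (3.8), step $k$ is within an angle $O(2^{-k})$ of the second coordinate axis in both cells. So the errors at iteration $k+1$ are $(\mu_k,0)+O(2^{-k})$ and $(\nu_k,0)+O(2^{-k})$. The errors after step $k+1$ satisfy the secant equations automatically. They agree with those prescribed at iteration $k+2$ if the first components agree. After a shift of the index, these conditions are

$$\mu_k=\frac{\mu_{k-2}}{1+t_k^2}+O(2^{-k}),\qquad
\nu_k=\frac{\nu_{k-2}}{1+\gamma^2t_k^2}+O(2^{-k}).\tag{3.9}$$

Use the last two rows of (1.2) to define $w^{k+1}$. Adding them to the third and fourth rows eliminates $w$. By (3.2) and (3.8), the two remaining equations are

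$$b_{k+2}=\big(\mu_kt_k+O(2^{-k})\big)h_k,\qquad b_{k+1}=\big(\gamma\nu_kt_k+O(2^{-k})\big)h_k.$$

Equivalently,

$$\mu_kt_k=\frac{q_kq_{k+1}}{1-q_kq_{k+1}}+O(2^{-k}),\qquad
\gamma\nu_kt_k=\frac{q_k}{1-q_kq_{k+1}}+O(2^{-k}).\tag{3.10}$$

Each $O$-term in (3.9) and (3.10) is a definite continuous function of finitely many coordinates of $\Omega$. These functions are defined for $k\ge K+3$, and we set them to zero for smaller $k$. For large $K$ the matrices are close to $F'(0)$ and hence nonsingular. A solution of (3.9) and (3.10) therefore gives a run from iteration $K+4$ on.

*Solution of the equations.* Take logarithms in (3.9) and (3.10). The leading terms cancel, because $\lambda=4\beta-1$ and $\lambda\gamma^2=2\beta-1$. Using $\hat t_k^2\le1/k$ and $q_kq_{k+1}=O(1/k)$, we obtain

$$\begin{aligned}
k(\hat\mu_k-\hat\mu_{k-2})+2\lambda\hat t_k&=\rho_{1,k},\qquad&
k(\hat\nu_k-\hat\nu_{k-2})+2\lambda\gamma^2\hat t_k&=\rho_{2,k},\\
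\hat\mu_k+\hat t_k-\hat q_k-\hat q_{k+1}&=\rho_{3,k},&
\hat\nu_k+\hat t_k-\hat q_k&=\rho_{4,k}.
\end{aligned}\tag{3.11}$$

Here the $\rho_{i,k}$ are continuous on $\Omega$ and are $O(1/k)$. We impose the first line for $k\ge K+2$ and the second for $k\ge K$.

Regard the right sides as given. The second equation minus $\gamma^2$ times the first is satisfied by

$$\hat\nu_k-\gamma^2\hat\mu_k=-\sum_{j\ge1}\frac{\rho_{2,k+2j}-\gamma^2\rho_{1,k+2j}}{k+2j}=O(1/k).$$

The second line is satisfied by

$$\hat q_K=0,\qquad \hat q_{k+1}=\hat\mu_k-\hat\nu_k+\rho_{4,k}-\rho_{3,k},\qquad \hat t_k=\hat q_k-\hat\nu_k+\rho_{4,k}.$$

Since $2\lambda\gamma^2=\lambda-1$, the first equation becomes

$$(k-\lambda+1)\hat\mu_k+(\lambda+1)\hat\mu_{k-1}-k\hat\mu_{k-2}=\tilde\rho_k,$$

with a known $\tilde\rho_k=O(1/k)$. This holds if

$$(k-\lambda+1)\hat\mu_k+(k+1)\hat\mu_{k-1}=Y_k,\qquad Y_k=\sum_{j=K+2}^k\tilde\rho_j=O(\ln k).$$

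Substitute $\hat\mu_k=Y_k/(2k)+D_k$. We are left with

$$(k-\lambda+1)D_k+(k+1)D_{k-1}=\frac{Y_k-Y_{k-1}}2+\frac{(\lambda-1)Y_k}{2k}-\frac{Y_{k-1}}{k-1}=O\Big(\frac{\ln k}k\Big).$$

As $0\le(k-\lambda+1)/(k+1)\le1$, back substitution from infinity gives an absolutely convergent series for $D_k$, and $D_k=O(k^{-1}\ln k)$.

All four components of this solution of (3.11) are $O(k^{-1}\ln k)$, so it lies in $\Omega$ when $K$ is large. The series used converge uniformly on $\Omega$. We have thus defined a continuous self-map of $\Omega$, and a fixed point solves (3.9) and (3.10).

Along the resulting run, $\mu_k,\nu_k\to0$, and so $B^k\to F'(0)$. The last four rows of (1.2) show that $w^{k+1}=b_{k+1}f_{k+1}+O(\zeta_k+\theta_k)$. Hence $\|x^k\|/b_k\to\sqrt2$, and the error ratios are asymptotic to $q_k\sim k^{-\beta}$. Renumbering the run from zero does not affect this limit. □

## 4. Local Order of Convergence

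The preceding runs exploit the discontinuity of $\Pi$ at zero. A termination hypothesis that allows for this discontinuity does give a rate. In this section the pattern and partition are arbitrary unless otherwise stated.

*Definition 4.1.* A *relaxed run* for $A$ is a run on $Ax=0$ with the following freedom. Whenever $[s^k]_S=0$, the error $u^k$ in that cell may be replaced by any vector of no greater norm.

As in [4] and [8], we compare nonlinear runs with linear ones. In place of Lipschitz estimates we use two facts from [1, Chapter 2]. First, the supremum of a bounded semialgebraic family of functions is semialgebraic. Second, a semialgebraic function of $\varepsilon>0$ that tends to zero with $\varepsilon$ is $O(\varepsilon^\kappa)$ for some $\kappa>0$.

Take $\delta$ as in Lemma 2.1, and let

$$\mathcal K=\{(x,E):\ \|x\|\le1,\ E\in Z,\ \|E\|_F\le2\delta\}.$$

Fix $N$. A *table* $\mathcal O$ is a set of pairs consisting of an index $k<N$ and a cell. An *$(\varepsilon,\mathcal O)$-path* is a sequence $(x^k,E^k)\in\mathcal K$, $0\le k\le N$, such that

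$$\|x^{k+1}-(A+E^k)^{-1}E^kx^k\|\le\varepsilon,$$

with $u^{k+1}=u^k$ for the pairs in $\mathcal O$, and

$$\big\|u^{k+1}-\big(I-\Pi([x^{k+1}-x^k]_S)\big)u^k\big\|\le\varepsilon$$

for all other pairs. Let $\Phi_{\mathcal O}(\xi,\varepsilon)$ be the supremum of $\|x^N\|$ over such paths starting at $\xi\in\mathcal K$. This function is semialgebraic.

Consider $N$ steps of an iteration as in Lemma 2.1, beginning at $x^k\neq0$ and omitting the updates listed in $\mathcal O$. By (2.1) and (2.2), dividing the iterates by $\|x^k\|$ gives a $(C\|x^k\|,\mathcal O)$-path. Hence

$$\|x^{k+N}\|\le\|x^k\|\,\Phi_{\mathcal O}\big(\xi,C\|x^k\|\big),\qquad \xi=(x^k/\|x^k\|,E^k).\tag{4.1}$$

**THEOREM 4.2.** *Let $F$ satisfy (1.3). Suppose that, for some $N$, every relaxed run with $B^0$ in a fixed neighborhood of $A$ has $x^N=0$. Then every run on $F$ started sufficiently near $(0,A)$ is multistep q-quadratic.*

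*Proof.* Take $\delta$ so small that the hypothesis covers $\mathcal K$. Any sequence of $(\varepsilon,\emptyset)$-paths with $\varepsilon\to0$ has a convergent subsequence. Its limit is a relaxed run, because $\Pi$ is continuous away from zero and $\|I-\Pi\|\le1$.

Therefore $\sup_\xi\Phi_\emptyset(\xi,\varepsilon)$ tends to zero, and so it is $O(\varepsilon^\kappa)$. By (4.1), $\|x^{k+N}\|\le C\|x^k\|^{1+\kappa}$. Apply this inequality $j$ times, where $(1+\kappa)^j\ge2$. □

**THEOREM 4.3.** *The hypothesis of Theorem 4.2 holds for every nonsingular $A\in Z$ in each of the following cases:*

*(a) The pattern and partition are bordered, and $c_0$ contains at most one column of each irreducible block.*

*(b) $c_1\subset P_i$ for all $i$, so that Broyden's update is used on $c_1$. This includes the SFD algorithm, for which $c_1$ is empty.*

*Proof.* A cell outside $c_1$ has one entry. In a relaxed run, its error vanishes after the first step that moves its unknown, and it then remains zero. Call step $k$ *clean* if $s_j^kE^ke_j=0$ for all $j\notin c_1$. At most $n$ steps are not clean. So among the first $N=2+(n+1)(2n+1)$ steps there are $2n+1$ consecutive clean steps with $k\ge2$. During these steps,

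$$Ax^{k+1}=-E^kd_1^k.\tag{4.2}$$

In case (a), the first $m$ unknowns vanish for $k\ge2$, as in Theorem 2.2. Put $H$ in block lower triangular form. Suppose that all unknowns preceding some block vanish at iteration $k$. They remain zero, since $B^k$ is block triangular and nonsingular.

If step $k$ moves no unknown of $c_0$ in this block, then (4.2) shows that the block's unknowns vanish at iteration $k+1$. Otherwise it moves exactly one, say $x_j$. In each cell containing $j$ the step is then a nonzero multiple of a unit vector, so column $j$ becomes exact. The block's unknowns then vanish at iteration $k+2$. Thus two clean steps per block suffice.

In case (b), (4.2) gives $x^{k+1}=0$ as soon as $d_1^k=0$. Let $v^k=[x^k]_{c_1}$, and let $X^k$ be the $c_1\times c_1$ submatrix of $A^{-1}E^k$. While $d_1^k\ne0$,

$$(I+X^k)(v^{k+1}-v^k)=-v^k,\qquad X^{k+1}=X^k\big(I-\Pi(v^{k+1}-v^k)\big).$$

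This is Broyden's method for the system $v=0$, and its matrices are nonsingular when $B^0$ is near $A$. By Gay's theorem, $v=0$ after at most $2n$ steps. The next step has $d_1=0$. □

Theorems 3.2, 4.2 and 4.3(a) together give the following criterion.

**COROLLARY 4.4.** *Let the pattern and partition be bordered, with at least two full columns in $G$. The following are equivalent:*

*(i) For every $F$ with this pattern that satisfies (1.3), all runs started sufficiently near $(0,A)$ have r-order greater than one.*

*(ii) For every such $F$, all runs started sufficiently near $(0,A)$ are multistep q-quadratic.*

*(iii) The set $c_0$ contains at most one column of each irreducible block.*

By Theorem 2.2, termination on linear systems holds whether or not these conditions do.

Skipping an update with a small denominator is a familiar safeguard. Our last theorem shows that skipping at random, with no test at all, makes ordinary termination sufficient. It applies in particular to every bordered system. The order obtained is not explicit and may be very close to one.

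**THEOREM 4.5.** *Let $F$ satisfy (1.3). Suppose that, for some $N$, every run on $Ax=0$ with $B^0$ in a fixed neighborhood of $A$ has $x^N=0$. Modify the algorithm by omitting the update of each cell at each iteration independently, with a fixed probability $\pi\in(0,1)$. Then there is a $t>1$ with the following property. For each starting pair sufficiently near $(0,A)$, the iterates almost surely converge q-superlinearly and satisfy $\|x^k\|\le\exp(-t^k)$ for all large $k$.*

*Proof.* The numbers $\|\Pi([s^k]_S)u^k\|^2$ are determined before the omissions of iteration $k$ are drawn. Taking expectations in (2.3), we find that their sum over all cells and all $k$ has expectation at most $C/(1-\pi)$. By (2.4), the convergence is almost surely q-superlinear.

Take $\delta$ so small that the hypothesis covers $\mathcal K$. We claim that

$$\Psi(\varepsilon)=\sup_{\xi\in\mathcal K}\ \min_{\mathcal O}\ \Phi_{\mathcal O}(\xi,\varepsilon)$$

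tends to zero with $\varepsilon$. Otherwise there are $\eta>0$, $\varepsilon_j\to0$ and $\xi_j\to\xi$ such that $\Phi_{\mathcal O}(\xi_j,\varepsilon_j)>\eta$ for every table.

Let $\mathcal O$ list the pairs at which the unmodified linear run from $\xi$ has $[s^k]_S=0$. Choose $(\varepsilon_j,\mathcal O)$-paths from $\xi_j$ with $\|x^N\|>\eta$. At a listed pair, neither these paths nor the linear run changes the cell. At any other pair, $\Pi$ is continuous at the step of the linear run. By induction on $k$, the paths converge to that run. This contradicts $x^N=0$ and proves the claim.

Since $\Psi$ is semialgebraic, $\Psi(\varepsilon)=O(\varepsilon^\kappa)$ for some $\kappa>0$. Let $M$ be the number of cells. Given the history up to iteration $jN$, each table for the next $N$ steps has probability at least $\pi_0=\min(\pi,1-\pi)^{NM}$. By (4.1), the event

$$\|x^{(j+1)N}\|\le C\|x^{jN}\|^{1+\kappa}\tag{4.3}$$

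therefore has conditional probability at least $\pi_0$. By the strong law for bounded martingale differences, the indices $j$ satisfying (4.3) almost surely have lower density at least $\pi_0$.

If some iterate is zero, there is nothing more to prove. Otherwise $-\ln\|x^k\|$ increases to infinity, and each sufficiently late occurrence of (4.3) multiplies it by at least $1+\kappa/2$. The conclusion follows for any $t$ with $1<t<(1+\kappa/2)^{\pi_0/N}$. □

## References

1. J. BOCHNAK, M. COSTE & M.-F. ROY, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.
2. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
3. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
4. A. I. COHEN, "Rate of convergence of several conjugate gradient algorithms," *SIAM J. Numer. Anal.*, v. 9, 1972, pp. 248–259.
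5. T. F. COLEMAN & J. J. MORÉ, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 187–209.
6. A. R. CURTIS, M. J. D. POWELL & J. K. REID, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, v. 13, 1974, pp. 117–119.
7. J. E. DENNIS, JR. & G. LI, "A hybrid algorithm for solving sparse nonlinear systems of equations," *Math. Comp.*, v. 50, 1988, pp. 155–166.
8. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
9. G. LI, "The secant/finite difference algorithm for solving sparse nonlinear systems of equations," *SIAM J. Numer. Anal.*, v. 25, 1988, pp. 1181–1196.
10. D. LIN, H. YE & Z. ZHANG, *Explicit Superlinear Convergence Rates of Broyden's Methods in Nonlinear Equations*, arXiv:2109.01974, 2021.
11. B. LIU, C. LI & Z. WEN, *The Minimum Q-Order of BFGS with Exact Line Search Is One*, arXiv:2609.00596, 2026.
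12. F. MANNEL, "On the order of convergence of Broyden's method," *Calcolo*, v. 58, 2021.
13. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.
14. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
15. A. TYCHONOFF, "Ein Fixpunktsatz," *Math. Ann.*, v. 111, 1935, pp. 767–776.
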